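# Mechanistic Contrasts: How Much Overlap Can a Continuous Loss Disentangle?

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent factors that act on overlapping sets of observed variables can be identified through a *sparsity gap*. That criterion counts exact zeros and cannot be trained. We ask how much overlap a *continuous* loss can tolerate. We introduce a family of $\ell_p$ contrasts that connects orthogonality, disjoint supports and the sparsity gap. For scalar factors and $p\le 1/3$, we prove that every global minimizer is disentangled if each factor shares less than half of its influence. This holds for any number of factors, nonlinear mixing and dependent latents, and no loss that treats pixels symmetrically can improve on one half. The proof rests on a new determinant inequality. For irreducible factors of any dimension, we obtain an explicit positive threshold that depends on their internal cohesion but not on their number. In both cases, the excess loss bounds entanglement linearly. Finally, we show that the compositional contrast reaches one half for two scalar factors, but can fail at arbitrarily small overlap for three.

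## 1 Introduction

Mechanistic approaches to disentanglement describe a factor by its effect on the observations. Brady et al. (2023) identify factors that affect disjoint sets of pixels, and enforce this property with their *compositional contrast* $C_{\rm comp}$. Matthes, Han and Shen (2025) call this Type D independence. They relax it to Type S independence, under which the Jacobian is strictly sparsest in a basis aligned with the factors.

They observe that scalar factors are Type S independent when each shares less than half of its pixels. Since the criterion is intractable, they test $C_{\rm comp}$ as a substitute and verify it on one $5\times2$ matrix. They leave the construction of robust surrogate losses open.

This raises a quantitative question: **does the half-overlap rule survive the passage to a continuous loss?** Once factors overlap, the true generator has positive loss. A decoder may then profit from mixing factors so that their effects on shared pixels cancel. These cancellations can be coordinated across arbitrarily many factors.

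Our contributions are as follows.

- We define a contrast $C_p$ that is invariant under reparametrization of each factor. For scalar factors and $p\le1/3$, it identifies the factors up to the optimal overlap of one half (Theorem 1).
- For multidimensional factors and $p\le 1$, we prove identifiability below the overlap $1-2^{-\alpha(1-p/2)}$. The cohesion $\alpha$ is positive for every irreducible factor (Theorem 2).
- We show that both results are stable under approximate minimization and inexact zeros. We also prove a positive and a negative result for $C_{\rm comp}$.

**Notation.** There are $K$ factors of dimension $d$, and $n=Kd$. For $J\in\mathbb R^{m\times n}$, $J_j$ is the $j$-th block of $d$ columns. Rows are called pixels. The Euclidean norm is $\|\cdot\|$, and $\|x\|_p^p=\sum_i|x_i|^p$. A *block permutation* is an invertible matrix with exactly one nonzero $d\times d$ block in each block row and block column.

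## 2 Disentanglement and Contrasts

### 2.1 Data Generating Process

Let $\mathcal S,\mathcal Z\subseteq(\mathbb R^d)^K$ be open. The generator $g:\mathcal S\to\mathcal X$ and the decoder $\hat g:\mathcal Z\to\mathcal X$ are local $C^1$ diffeomorphisms onto a manifold $\mathcal X\subseteq\mathbb R^m$. Whenever $g(s)=\hat g(z)$, we write
$$A=J_g(s),\qquad J_{\hat g}(z)=AB,$$
where $B$ is the Jacobian of the local map $g^{-1}\circ\hat g$.

Following Matthes et al., $\hat g$ is *locally disentangled* if each such local map transforms the factors separately, up to a permutation. By continuity, this holds exactly when $B$ is always a block permutation.

We use the following pointwise versions of their criteria.

- $A$ is *Type D independent* if no row is nonzero in two blocks.
- $A$ is *Type O independent* if $A_a^\top A_b=0$ for $a\ne b$.
- Factor $a$ is *Type D irreducible* if there is no nontrivial splitting $\mathbb R^d=U\oplus V$ for which $A_aU$ and $A_aV$ have disjoint supports.
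- For $d=1$, $A$ is *Type S independent* if $\|AB\|_0>\|A\|_0$ for every invertible $B$ other than a block permutation.

### 2.2 A Family of Contrasts

Let $\mu(X)$ be the sum of the $p$-th powers of the Euclidean norms of the rows of $X$.

**Definition 1 ($\ell_p$ contrast).** Let $0<p\le2$. For $X\in\mathbb R^{m\times k}$ and $J\in\mathbb R^{m\times n}$ of full column rank, set
$$\operatorname{vol}_p(X)=\min_{|\det G|=1}\Big(\frac{\mu(XG)}{k}\Big)^{k/p},\qquad C_p(J)=\sum_{j=1}^K\log\operatorname{vol}_p(J_j)-\log\operatorname{vol}_p(J).$$

Since $\mu(XG)\to\infty$ as $\|G\|\to\infty$, locally uniformly in $X$, the minimum is attained and is continuous in $X$. Moreover, $\operatorname{vol}_p(XG)=|\det G|\operatorname{vol}_p(X)$. Hence all locally disentangled decoders have the same contrast as $g$.

For scalar factors, up to a term that depends only on the tangent space of $\mathcal X$,
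$$C_p(J)=\sum_j\log\|J_j\|_p-\tfrac12\log\det(J^\top J).$$

**Proposition 1.** *The contrast is nonnegative. For $p=2$, it vanishes exactly under Type O independence. For $p<2$, it vanishes exactly under Type D independence.*

Let $\tilde A=\operatorname{diag}(A_1,\dots,A_K)$, which gives each factor a private copy of the pixels. We measure *entanglement* by
$$E_p(B)=C_p(\tilde AB)\ge0.$$
For $p<2$ and irreducible factors, it vanishes exactly at block permutations. This follows from Proposition 1 and the Type D theorem of Matthes et al., applied to the linear maps $\tilde A$ and $\tilde AB$.

For scalar factors scaled so that $\|A_i\|_p=1$, we have $E_p(B)=\sum_j\log\|B_j\|_p-\log|\det B|$.

## 3 Identifiability via Contrast Minimization

**Definition 2 (Overlap).** Let $F$ be the set of pixels at which at least two blocks of $A=J_g(s)$ are nonzero. The *overlap* at $s$ is
$$\theta=\max_a\ \max_{y\ne0}\ \frac{\sum_{r\in F}|(A_ay)_r|^p}{\|A_ay\|_p^p}.$$

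This is the largest fraction of its influence that a direction within a factor exerts on shared pixels. For scalar factors, its limit as $p\to0$ is the fraction used by Matthes et al. A pixel may be shared by any number of factors.

### 3.1 Local Identifiability of Scalar Factors

**Theorem 1 (Half-overlap rule).** *The decoder $\hat g$ is locally disentangled w.r.t. $g$ if:*

1. *$d=1$ and $0<p\le1/3$.*
2. *The overlap satisfies $\theta<1/2$ at every $s\in\mathcal S$.*
3. *$C_p(J_{\hat g}(z))\le C_p(J_g(s))$ whenever $\hat g(z)=g(s)$.*

*Under (1) and (2) alone, every invertible $B$ satisfies*
$$C_p(AB)-C_p(A)\ \ge\ (1-2\theta)\,E_p(B).$$

Both the threshold $1/2$ and the coefficient $1-2\theta$ are optimal (Example 1). At overlap exactly $1/2$, an entangled decoder can equal the generator up to a relabeling of pixels.

The theorem follows from the next inequality, in which $\varphi$ represents the shared pixels.

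**Lemma 1 (Determinant inequality).** *Let $0<p\le1/3$. Suppose $\varphi:\mathbb R^n\to[0,\infty)$ is subadditive, $\varphi(tx)=|t|^p\varphi(x)$, and $\varphi(e_i)=1$ for all $i$. Then every real $n\times n$ matrix $B$ with columns $b_j$ satisfies*
$$|\det B|^p\ \le\ \prod_{j=1}^n\frac{\|b_j\|_p^p+\varphi(b_j)}2 .$$

Hadamard's inequality cannot give this bound, since the factor of $e_1-e_2$ can equal $1<\|e_1-e_2\|^p$. The proof in Appendix A.2 instead rounds $B$ to a random signed graph. Each cycle of that graph can double the determinant only if its signs are inconsistent. Along such a cycle, the shared influences cannot all cancel.

### 3.2 Local Identifiability of Multidimensional Factors

For $d>1$, no threshold holds for all irreducible factors, because a factor may be close to falling apart (Example 2). We therefore quantify irreducibility.

Call a block $A_a$ *balanced* if $\mu(A_a)=1$ and $G=I$ attains the minimum in Definition 1. A basis change within the factor always achieves this. Write the nonzero rows of a balanced block as $w_r^{1/p}\omega_r$, with unit row vectors $\omega_r$. Differentiating $\mu(A_aG)\ge|\det G|^{p/d}$ at $G=I$ gives
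$$\sum_rw_r=1,\qquad \sum_rw_r\,\omega_r^\top\omega_r=I/d. \tag{1}$$

**Definition 3 (Cohesion).** Let $\psi(x)=-x\log x$. A factor has *cohesion at least* $\alpha\in[0,1]$ if, in a balanced basis,
$$\sum_rw_r\,\psi(\omega_r\Pi\omega_r^\top)\ \ge\ \alpha\,\psi(\operatorname{tr}\Pi/d)\qquad\text{for all }0\preceq\Pi\preceq I.$$

For a projection $\Pi$, the left side measures how strongly the pixels straddle its range and kernel. Scalar factors have cohesion $1$.

Cohesion can be bounded by an eigenvalue. Let $\lambda$ be the largest number such that
$$\sum_rw_r(\omega_rH\omega_r^\top)^2\le(1-\lambda)\operatorname{tr}(H^2)/d$$
for all traceless symmetric $H$.

**Proposition 2.** *A Type D irreducible factor of dimension $d\ge2$ has $\lambda>0$ and cohesion at least $\lambda/(1+2\log d)$.*

**Theorem 2 (Overlap versus cohesion).** *Let $0<p\le1$, $0<\alpha\le1$, and $\theta^*=1-2^{-\alpha(1-p/2)}$. Then $\hat g$ is locally disentangled w.r.t. $g$ if:*

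1. *At every $s$, the factors are Type D irreducible with cohesion at least $\alpha$.*
2. *At every $s$, the overlap satisfies $\theta<\theta^*$.*
3. *$C_p(J_{\hat g}(z))\le C_p(J_g(s))$ whenever $\hat g(z)=g(s)$.*

*Under (1) and (2) alone, every invertible $B$ satisfies*
$$C_p(AB)-C_p(A)\ \ge\ (1-\theta/\theta^*)\,E_p(B). \tag{2}$$
*Furthermore, $\theta^*$ may be replaced by any value in $(0,1/2)$, provided that $p\le c$ and the balanced blocks satisfy $\|A_ay\|_p^p\ge1-c$ for all $\|y\|=\sqrt d$. Here $c>0$ depends only on $\alpha$ and the chosen value.*

For uniformly spread directions $\omega_r$, the quantity $\|A_ay\|_p^p$ tends to $1$ as $p\to0$. The threshold then approaches one half, which is an upper limit in every dimension by Example 1.

## 4 Discussion

### 4.1 Relation to the Hierarchy of Independence

Proposition 1 places Types O and D within one family. Type S appears at its other end.

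**Proposition 3.** *Let $d=1$ and let $A$ be Type S independent. For all sufficiently small $p$, the minimizers of $B\mapsto C_p(AB)$ are exactly the block permutations.*

Here the required $p$ depends on the entries of $A$. In Theorem 1, the single value $p=1/3$ serves all generators that satisfy the overlap condition.

### 4.2 Training Loss and Inexact Zeros

Suppose that $g$ and $\hat g$ are injective and the latent distribution has full support. Let $\mathcal L(\hat g)$ be the average of $C_p(J_{\hat g})$ over the observations. Under conditions (1) and (2) of either theorem, $\mathcal L(g)$ is finite (Appendix A.3). Integrating inequality (2), with $\theta^*=1/2$ for Theorem 1, gives
$$\mathcal L(\hat g)-\mathcal L(g)\ \ge\ \mathbb E\big[(1-\theta/\theta^*)\,E_p(B)\big].$$
Since $B$ is continuous, the global minimizers of $\mathcal L$ are exactly the locally disentangled decoders.

The true Jacobian also need not contain any exact zeros.

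**Proposition 4.** *Let $A$ satisfy conditions (1) and (2) of either theorem. Let $J=A+\Delta$, where $\|\Delta_ay\|_p^p\le\varepsilon\|A_ay\|_p^p$ for all $a,y$ and some $\varepsilon<1/2$. If $C_p(JB)\le C_p(J)$, then*
$$(1-\theta/\theta^*)\,E_p(B)\le\frac np\log\frac{1+2\varepsilon}{1-2\varepsilon}.$$

### 4.3 The Compositional Contrast

For scalar factors, $C_{\rm comp}(J)=\sum_r\sum_{i<j}|J_{ri}J_{rj}|$. As in Example 2 of Matthes et al., we fix its scale by requiring $|\det B|\ge1$.

**Proposition 5.** *Let $K=2$ and $d=1$, and suppose that the overlap for $p=2$ is below $1/2$. Then $C_{\rm comp}(AB)\ge|\det B|\,C_{\rm comp}(A)$ for every invertible $B$, with equality only for block permutations.*

This extends their example, whose overlap is $1/3$, to the optimal range. The statement fails for three factors: an entangled decoder can beat every disentangled one at arbitrarily small overlap (Example 3). Better optimization of $C_{\rm comp}$ therefore cannot make it a general surrogate.

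### 4.4 Applicability and Limitations

The results concern global and near-global minimizers. They do not exclude bad local minima, and we report no experiments. Small exponents also give more weight to weak, diffuse influences, which makes Proposition 4 more demanding.

We do not know whether Theorem 1 extends to $1/3<p\le1$. There, Theorem 2 gives the threshold $1-2^{p/2-1}$, which is about $0.29$ at $p=1$. For $p>1$, no positive threshold exists (Example 3). We do not claim that the dependence on $\alpha$ in Theorem 2 is optimal.

## 5 Related Work

Identifiability from Jacobian supports is studied by Zheng et al. (2022, 2026a) and Matthes et al. (2025), whose guarantees count nonzero entries. Zheng et al. (2026b) train an $\ell_1$ relaxation, but analyze the support count and its thresholded version. Rhodes and Lee (2021) study an $\ell_1$ Jacobian penalty empirically. Our unshared pixels resemble the anchors of Moran et al. (2022), although the loss never needs to locate them.

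For scalar factors, $C_2$ is the IMA contrast (Gresele et al., 2021; Ghosh et al., 2023). The closest global guarantees for continuous sparsity losses combine $\ell_1$ norms with a determinant. They are due to Hu and Huang (2023) for dictionary learning and Nguyen and Fu (2025) for nonlinear mixtures. Both treat scalar components and use scattering conditions based on an ellipsoid. The case $d=1$ of Theorem 2 is an argument of that kind. Theorem 1 goes beyond this comparison, and Theorem 2 extends it to subspaces.

Several tools are borrowed. Lemma 1 is modeled on the inequality of Schinzel (1978), which is the same formula with $p=1$ and the particular choice $\varphi(x)=|\sum_ix_i|$. Our proof uses a fractional form of the scaling of Olschowka and Neumaier (1996), and determinants of signed graphs (Zaslavsky, 1982). Balanced bases are Lewis positions (Lewis, 1978). The overlap condition is akin to the null space property (Gribonval and Nielsen, 2003).

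## 6 Conclusion

For scalar factors, the half-overlap rule holds for an explicit continuous loss, with optimal threshold and stability constant. For multidimensional factors, the same loss makes quantitative the trade-off between internal coherence and external interaction described by Matthes et al. The sharp threshold at $p=1$ and the optimization landscape remain open.

## A Proofs

### A.1 Proof of Proposition 1

For $p=2$, AM–GM gives $\operatorname{vol}_2(X)^2=\det(X^\top X)$. The claim is then Fischer's inequality with its equality case.

For $p<2$, balance each block, so that $\prod_j\operatorname{vol}_p(J_j)=d^{-n/p}$. We have $\mu(J)\le\sum_j\mu(J_j)=K$, strictly if a pixel is shared. Hence $C_p(J)\ge0$, strictly in that case.

Suppose no pixel is shared. Let $|\det G|=1$, and let $G^{(a)}$ be the block rows of $G$. By balance, AM–GM and Fischer's inequality,
$$\mu(JG)=\sum_a\mu(J_aG^{(a)})\ge\sum_a\det\big(G^{(a)}G^{(a)\top}\big)^{p/(2d)}\ge K.$$
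Thus $C_p(J)=0$. ∎

### A.2 Proof of Lemma 1

Assume $\det B\ne0$. Permute the columns so that the diagonal has the largest absolute product among all permutations. Then scale the columns so that $b_{jj}=1$. Put
$$u_{kj}=|b_{kj}|^p,\qquad W_j=\sum_{k\ne j}u_{kj}+\varphi(b_j),\qquad x_j=W_j-1.$$
Subadditivity gives $W_j\ge\varphi(e_j)=1$, so $x_j\ge0$. The $j$-th factor in the lemma equals $1+x_j/2$. Since $3p\le1$, it suffices to show
$$\log|\det B|\le3\sum_j\log(1+x_j/2). \tag{3}$$

For $k\ne j$, draw an arc $j\to k$ of weight $b_{kj}$ whenever this entry is nonzero. For a simple directed cycle $\Gamma$, let $b_\Gamma$ be the product of its weights. Our choice of diagonal gives $|b_\Gamma|\le1$. Call $\Gamma$ *frustrated* if $(-1)^{|\Gamma|}b_\Gamma<0$.

**Step 1.** *Every frustrated cycle satisfies $|b_\Gamma|^p\le\sum_{j\in\Gamma}x_j$.*

For each arc $j\to k$, subadditivity gives
$$\varphi(e_j+b_{kj}e_k)\le\varphi(b_j)+\sum_{l\ne j,k}u_{lj}=1+x_j-u_{kj}.$$
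List the cycle as $j_0,\dots,j_L=j_0$. Set $c_0=1$ and $c_{t+1}=-c_tb_{j_{t+1}j_t}$. Since $|c_L|\le1$, restarting at a vertex where $|c_t|$ is largest ensures that $|c_t|\le1$ for all $t$. By telescoping,
$$\sum_{t<L}c_t\big(e_{j_t}+b_{j_{t+1}j_t}e_{j_{t+1}}\big)=(1-c_L)e_{j_0}.$$
Frustration means $c_L<0$. Applying $\varphi$ therefore yields
$$1\le\sum_{t<L}\big(|c_t|^px_{j_t}+|c_t|^p-|c_{t+1}|^p\big)\le\sum_{j\in\Gamma}x_j+1-|b_\Gamma|^p.$$

**Step 2.** *$B$ is similar, through a positive diagonal matrix, to a matrix $B'$ with $|b'_{kj}|\le u_{kj}$.*

Let $y_k$ be the largest absolute product of weights along a walk ending at $k$, where the empty walk has product $1$. This maximum exists because cycles have absolute product at most $1$. It satisfies $y_k\ge y_j|b_{kj}|$.

Set $b'_{kj}=b_{kj}(y_j/y_k)^{1-p}$. Then
$$|b'_{kj}|=|b_{kj}|^p\big(|b_{kj}|y_j/y_k\big)^{1-p}\le u_{kj}.$$
The determinant, diagonal, signs and cycle products are unchanged. Moreover, $T_j:=\sum_{k\ne j}|b'_{kj}|\le W_j$.

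**Step 3.** *With $q_\Gamma=|b_\Gamma|/\prod_{j\in\Gamma}W_j^2$, we have*
$$\log|\det B|\le\sum_j\log W_j+\sum_{\Gamma\text{ frustrated}}q_\Gamma. \tag{4}$$

Let $R$ be a random matrix with independent columns. Column $j$ takes the following values, where $k$ ranges over the indices other than $j$.

| Value | Probability |
|---|---|
| $e_j+\operatorname{sgn}(b_{kj})e_k$ | $\lvert b'_{kj}\rvert/W_j^2$ |
| $\operatorname{sgn}(b_{kj})e_k$ | $\lvert b'_{kj}\rvert(W_j-1)/W_j^2$ |
| $e_j$ | $(W_j-T_j)/W_j^2$ |

These probabilities sum to $(T_j(W_j-1)+W_j)/W_j^2\le1$. With the remaining probability, the column is zero. Its mean is $b'_j/W_j$, so multilinearity gives
$$\det B=\Big(\prod_jW_j\Big)\,\mathbb E\det R.$$

When the first alternative occurs, call the arc $j\to k$ *selected*. At most one selected arc leaves each vertex. Let $Z$ count the frustrated cycles whose arcs are all selected. We claim that $|\det R|\le2^Z$.

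Suppose $R$ is nonsingular. Repeatedly expand along rows or columns with a single nonzero entry, which preserves the absolute determinant. In the remaining matrix, each column has two nonzero entries and each row has at least two, hence exactly two. It therefore describes disjoint cycles of selected arcs. These cycles are directed, because their arcs have distinct tails. A cycle contributes $1-\prod(-\operatorname{sgn}b_{kj})$, which is $2$ if it is frustrated and $0$ otherwise. This proves the claim.

A cycle $\Gamma$ is selected with probability $q_\Gamma$. Vertex-disjoint cycles are selected independently, and distinct cycles with a common vertex are never both selected. Hence
$$\mathbb E\,2^Z\le\prod_{\Gamma\text{ frustrated}}(1+q_\Gamma),$$
which gives (4).

**Step 4.** *The sum over frustrated cycles is at most $\frac12\sum_j\min(1,x_j)$.*

Fix a frustrated cycle, and put $w=|b_\Gamma|^p\le1$, $\Omega=\prod_{j\in\Gamma}W_j$ and $\pi_\Gamma=w/\Omega$. Since $p\le1/3$, we have $|b_\Gamma|\le w^3$. Step 1 gives $\Omega\ge1+w$. Therefore
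$$q_\Gamma\le\pi_\Gamma\frac{w^2}{1+w}\le\pi_\Gamma\frac w2\le\frac{\pi_\Gamma}2\sum_{j\in\Gamma}\min(1,x_j).$$

Consider the Markov chain that moves from $j$ to $k\ne j$ with probability $u_{kj}/W_j$ and otherwise stops. Started at $j\in\Gamma$, it follows $\Gamma$ until its first return with probability $\pi_\Gamma$. These events are disjoint for distinct cycles, so $\sum_{\Gamma\ni j}\pi_\Gamma\le1$. Summing over $\Gamma$ proves the step.

**Step 5.** *Conclusion.*

Let $f(x)=3\log(1+x/2)-\log(1+x)$. For $x\ge0$,
$$f'(x)=\frac{1+2x}{(1+x)(2+x)}>0,\qquad f'(x)-\frac12=\frac{x(1-x)}{2(1+x)(2+x)}.$$
Thus $f(x)\ge\frac12\min(1,x)$. Together with (4) and Step 4, this proves (3). ∎

### A.3 A Common Reduction

Let $p\le1$ and $\theta<1/2$. Without loss of generality, each $A_a$ is balanced. For a matrix $X$ with block rows $X^{(a)}$, put $n_a=\mu(A_aX^{(a)})$. Then $\mu(\tilde AX)=\sum_an_a$.

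For a standard Gaussian vector $\xi$, $\mathbb E|v\xi|^p$ is a constant multiple of $\|v\|^p$. Apply Definition 2 to $y=X^{(a)}\xi$ and average. This shows that shared pixels contribute at most $\theta n_a$ to $n_a$. Discarding them, or using subadditivity of $\|\cdot\|^p$ on them, gives
$$\mu(AX)\ge(1-\theta)\mu(\tilde AX),\qquad \mu(AX)\ge n_{\max}+(1-2\theta)n_{\rm rest}. \tag{5}$$
Here $n_{\max}=\max_an_a$ and $n_{\rm rest}=\sum_an_a-n_{\max}$. The first bound and Proposition 1 imply $C_p(A)\le(n/p)\log2$.

**Lemma 2.** *Let $\eta\in[0,1]$. Suppose that for every invertible $B$ there are positive numbers $D_j$ with*
$$\mu(AB_j)\ge(1-\eta)D_j+\eta\,\mu(\tilde AB_j),\qquad\prod_jD_j^{d/p}\ge|\det B|.$$
*Then $C_p(AB)-C_p(A)\ge\eta E_p(B)$.*

*Proof.* Both sides are invariant under block-diagonal right multiplication of $B$. We may therefore assume that each $AB_j$ is balanced, so that $C_p(AB)-C_p(A)=-\log|\det B|$. By Definition 1 and Proposition 1,
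$$E_p(B)\le\frac dp\sum_j\log\mu(\tilde AB_j)-\log|\det B|.$$
Concavity of the logarithm now gives
$$0=\frac dp\sum_j\log\mu(AB_j)\ge(1-\eta)\log|\det B|+\eta\big(E_p(B)+\log|\det B|\big).$$
Rearranging proves the lemma. ∎

If $\eta>0$, condition (3) of either theorem forces $E_p(B)=0$ everywhere, and hence local disentanglement. It remains to verify the hypotheses of Lemma 2.

### A.4 Proof of Theorem 1

For $\theta=0$, the claimed inequality is an identity. Otherwise, let $\theta_i=\sum_{r\in F}|A_{ri}|^p\le\theta$, and define
$$\varphi(x)=\frac1\theta\Big(\sum_{r\in F}|(Ax)_r|^p+\sum_i(\theta-\theta_i)|x_i|^p\Big).$$
This function satisfies the hypotheses of Lemma 1. The unshared pixels contribute $\sum_i(1-\theta_i)|x_i|^p$ to $\mu(Ax)$. Consequently,
$$\mu(Ax)=2\theta\,\frac{\|x\|_p^p+\varphi(x)}2+(1-2\theta)\,\mu(\tilde Ax).$$
By Lemma 1, Lemma 2 applies with $\eta=1-2\theta$ and $D_j=\frac12(\|b_j\|_p^p+\varphi(b_j))$. ∎

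### A.5 Proof of Theorem 2

Fix a block column $X=B_j$, and put $D=\det(X^\top X)^{p/(2d)}$. We will show that
$$D\le n_{\max}+(1-2\theta^*)n_{\rm rest}. \tag{6}$$
With $\eta=1-\theta/\theta^*$, inequalities (5) and (6) give $\mu(AX)\ge(1-\eta)D+\eta\mu(\tilde AX)$. Fischer's inequality supplies the other hypothesis of Lemma 2.

**Step 1.** *With $\beta=\alpha(1-p/2)$ and $q=1/(1-\beta)$, we have $D\le\|(n_a)_a\|_q$.*

Write $X=OH$, where $O^\top O=I$ and $H$ is positive definite. Set
$$\Pi_a=O^{(a)}O^{(a)\top}\preceq I,\qquad t_a=\operatorname{tr}\Pi_a/d,$$
so that $\sum_at_a=1$. For row $r$ of factor $a$, define
$$x_{ar}=\|\omega_{ar}O^{(a)}\|^2,\qquad \ell_{ar}=w_{ar}x_{ar},\qquad v_{ar}=\omega_{ar}O^{(a)}/\sqrt{x_{ar}},$$
omitting terms with $x_{ar}=0$. By (1), $\sum_r\ell_{ar}=t_a$ and $\sum_{a,r}\ell_{ar}v_{ar}^\top v_{ar}=I/d$.

Jensen's inequality gives $\log\|vH\|\ge v(\log H)v^\top$ for unit $v$. Hence
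$$p\sum_{a,r}\ell_{ar}\log\|v_{ar}H\|\ge\log D.$$

Next, $n_a=\sum_r\ell_{ar}x_{ar}^{p/2-1}\|v_{ar}H\|^p$. For $t_a>0$, Jensen's inequality with weights $\ell_{ar}/t_a$ gives
$$t_a\log\frac{n_a}{t_a}\ge\Big(1-\frac p2\Big)\sum_rw_{ar}\psi(x_{ar})+p\sum_r\ell_{ar}\log\|v_{ar}H\|.$$
By cohesion, the first term on the right is at least $\beta\psi(t_a)$. Summing over $a$ yields
$$\log D\le\sum_a\big(t_a\log n_a+(1-\beta)\psi(t_a)\big)=\frac1q\sum_at_a\log\frac{n_a^q}{t_a}\le\frac1q\log\sum_an_a^q.$$

**Step 2.** *Inequality (6) holds for $\theta^*=1-2^{-\beta}$.*

By convexity, $(1+t^q)^{1/q}\le1+(2^{1/q}-1)t$ on $[0,1]$. Start with $n_{\max}$ and add the other coordinates one at a time. This gives
$$\|(n_a)_a\|_q\le n_{\max}+(2^{1/q}-1)n_{\rm rest}. \tag{7}$$
Finally, $2^{1/q}-1=1-2\theta^*$.

**Step 3.** *Under the additional hypotheses, (6) holds for any prescribed $\theta^*\in(0,1/2)$.*

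Let $\rho=n_{\rm rest}/n_{\max}$. Put $q_0=1/(1-\alpha/2)\le q$ and $\rho_0=(1-2\theta^*)^{1/(q_0-1)}$. If $\rho\le\rho_0$, Step 1 gives $D\le n_{\max}(1+\rho^{q_0})$, which implies (6).

Otherwise, put $M_a=(\|X^{(a)}\|_F^2/d)^{p/2}$. The number $n_a$ is a concave function of $X^{(a)}X^{(a)\top}$. At fixed trace it is therefore smallest at rank one, which gives $n_a\ge(1-c)M_a$. By AM–GM and (7) with exponent $2/p$,
$$D\le\|(M_a)_a\|_{2/p}\le\frac{1+(2^{c/2}-1)\rho}{1-c}\,n_{\max}.$$
For sufficiently small $c=c(\alpha,\theta^*)$, this implies (6) for all $\rho>\rho_0$. ∎

### A.6 Proofs of Propositions 2–5

**Proposition 2.** By Cauchy–Schwarz and (1), $\sum_rw_r(\omega_rH\omega_r^\top)^2\le\operatorname{tr}(H^2)/d$. Equality requires every $\omega_r$ to be an eigenvector of $H$. For nonzero traceless $H$, its eigenspaces would then give a Type D splitting. Thus $\lambda>0$ by compactness.

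Let $x_r=\omega_r\Pi\omega_r^\top$ and $t=\operatorname{tr}\Pi/d$. Taking $H=\Pi-tI$ shows that the weighted variance of $x_r$ is at most $(1-\lambda)t(1-t)$. Therefore
$$\sum_rw_r\psi(x_r)\ge\sum_rw_rx_r(1-x_r)\ge\lambda t(1-t)\ge\frac{\lambda\,\psi(t)}{1+\log(1/t)}.$$
This settles $t\ge d^{-2}$. For $t<d^{-2}$, the bound $x_r\le dt$ gives
$$\sum_rw_r\psi(x_r)\ge t\log\frac1{dt}\ge\frac{\psi(t)}2,$$
which suffices because $\lambda\le1$ and $1+2\log d>2$. ∎

**Proposition 3.** Let $p<1$. A minimizer exists: with unit columns, the objective diverges as $\det B\to0$. Each column $b$ of a minimizer minimizes $\|Ab\|_p^p$ on the affine hyperplane that fixes the determinant.

Suppose some $b'\notin\mathbb Rb$ had $\operatorname{supp}Ab'\subseteq\operatorname{supp}Ab$. Along the line where $\operatorname{span}(b,b')$ meets that hyperplane, the objective would be strictly concave near $b$. This contradicts minimality. Hence $b$ is determined up to scale by $\operatorname{supp}Ab$, which leaves finitely many candidates for $B$, independently of $p$.

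For a candidate, choose a permutation $\sigma$ with $B_{\sigma(j)j}\ne0$. Replacing $e_{\sigma(j)}$ by $b_j$ in the standard basis yields another basis. Type S independence thus gives $\|Ab_j\|_0\ge\|Ae_{\sigma(j)}\|_0$, strictly if $b_j$ mixes factors. As $p\to0$,
$$p\big(C_p(AB)-C_p(A)\big)\longrightarrow\sum_j\log\frac{\|Ab_j\|_0}{\|Ae_{\sigma(j)}\|_0}.$$
The limit is positive for every candidate other than a block permutation. ∎

**Proposition 4.** Gaussian averaging and (5) give $\mu(\Delta X)\le\varepsilon\mu(\tilde AX)\le2\varepsilon\mu(AX)$. For $X$ with $d$ independent columns, the ratio $\operatorname{vol}_p(JX)/\operatorname{vol}_p(AX)$ therefore lies between $(1-2\varepsilon)^{d/p}$ and $(1+2\varepsilon)^{d/p}$. Apply this to the block columns of $B$ and of $I$ to obtain
$$C_p(AB)-C_p(A)\le C_p(JB)-C_p(J)+\frac np\log\frac{1+2\varepsilon}{1-2\varepsilon}.$$
Now use inequality (2). ∎

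**Proposition 5.** For a row $(a,b)$ of $A$, set
$$P=a^2B_{11}B_{12},\qquad Q=b^2B_{21}B_{22},\qquad T=(aB_{11}+bB_{21})(aB_{12}+bB_{22}).$$
Then $(ab\det B)^2=(T-P-Q)^2-4PQ\le(|T|+|P|+|Q|)^2$. Hence $|T|\ge|ab\det B|-|P|-|Q|$.

Let $U_i$ and $V_i$ be the sums of squares of column $i$ over unshared and shared pixels, respectively. Summing over all pixels gives
$$C_{\rm comp}(AB)\ge|\det B|\,C_{\rm comp}(A)+\sum_{i=1}^2(U_i-V_i)|B_{i1}B_{i2}|.$$
The claim follows because $U_i>V_i$. ∎

## B Examples

**Example 1 (Optimality of one half).** Let $W$ have $d$ independent columns, and set
$$g(s_1,s_2)=\big(Ws_1,\ Ws_2,\ -W(s_1+s_2)\big).$$
The overlap is $1/2$ for every $p$. The entangled decoder $\hat g(z)=g(z_1,-z_1-z_2)$ equals $g$ with its last two groups of pixels exchanged. Every loss invariant under pixel permutations therefore assigns them the same value. Further factors can be added on disjoint pixels.

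The coefficient $1-2\theta$ is also optimal. Take two scalar factors with $\|A_i\|_p=1$ and a single shared row $\theta^{1/p}(t,1)$, where $0<t<1$. For $B=(e_1-te_2,\ e_2)$,
$$\frac{C_p(AB)-C_p(A)}{E_p(B)}=\frac{\log(1+(1-2\theta)t^p)}{\log(1+t^p)}\longrightarrow1-2\theta\qquad(t\to0).$$

**Example 2 (Cohesion is needed).** Observe each of $s_1,\dots,s_4$ in $N$ pixels. Add the four pixels $s_1+s_2$, $s_2+s_3$, $s_3+s_4$ and $s_4+s_1$. The factors $(s_1,s_2)$ and $(s_3,s_4)$ are irreducible, with overlap at most $1/(N+1)$. A cyclic shift of the coordinates only permutes the pixels. Hence the entangled grouping $(s_2,s_3),(s_4,s_1)$ has the same loss.

**Example 3 (Losses that fail at small overlap).** Observe each of $K$ scalar factors in $N\ge2$ pixels, and their sum in one further pixel. The overlap is $1/(N+1)$ for every $p$, so Theorem 1 applies.

For $K=3$, AM–GM shows that every block permutation with $|\det B|\ge1$ has $C_{\rm comp}(AB)\ge3$. In contrast, the entangled matrix
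$$B=\big(t(e_1-e_2),\ t^{-2}e_2,\ te_3\big)$$
has determinant $1$ and $C_{\rm comp}(AB)=(N+1)/t$, which tends to $0$ as $t\to\infty$.

For $p>1$, replacing $e_1$ by $e_1-te_2$ preserves the determinant and changes $\|Ae_1\|_p^p$ from $N+1$ to $N+Nt^p+(1-t)^p$. This is smaller for small $t>0$. The true factors therefore do not minimize $C_p$, however large $N$ is.
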